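\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,hyperref}
\allowdisplaybreaks
\newcommand{\X}{\mathbf{X}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\COT}{\mathcal{C}_{\mathrm{OT}}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ov}{\overline}
\newcounter{protocol}
\newenvironment{protocol}[1]
 {\par\medskip\hrule\smallskip\noindent\refstepcounter{protocol}%
  \textbf{Protocol \theprotocol} #1\par\smallskip\hrule\smallskip\noindent}
 {\par\smallskip\hrule\medskip}

\begin{document}

\title{Network Oblivious Transfer with Colluding Honest-but-Curious Parties: The Capacity Region for Independent Erasures to Within One Bit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Network Oblivious Transfer to Within One Bit}
\institute{}
\maketitle

\begin{abstract}
A sender wishes to carry out a separate oblivious transfer with each of $K$ receivers. She broadcasts $L$-bit packets, which are erased independently at the receivers, and public discussion is free. The parties are honest-but-curious and may collude. For two receivers with erasure probabilities above $1/2$, the known inner and outer bounds differ by an amount proportional to $L$. We prove a converse that determines the capacity region to within less than one bit per channel use in total, for all $K$, $L$ and erasure probabilities. The region normalized by $L$ is therefore determined exactly as $L\to\infty$. For two receivers with erasure probabilities in $(1/2,1)$ we obtain two further results, which hold for every $L$, including the binary channel. The known sum-rate outer bound is strictly loose whenever the individual rate bounds do not imply it. The inner bound of Mishra, Dey, Prabhakaran and Diggavi is never tight: an interactive protocol exceeds it by a small explicit amount that does not depend on $L$. The exact region for fixed $L$ remains open in this regime.
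\end{abstract}

\section{Introduction}
A transmission over a broadcast channel reaches several receivers, and each of them sees different noise. This noise can be used to build cryptographic primitives. When several receivers draw on the same transmission and may pool their observations, they also compete for it, because only what all of them have missed can keep a secret from them.

We study this competition for oblivious transfer (OT) \cite{Rabin,EGL}. In OT, a receiver obtains one of two strings held by a sender. The sender does not learn which one, and the receiver learns nothing about the other. OT suffices for secure two-party computation \cite{Kilian} and can be built from noisy channels \cite{CK}. The best rate of such a construction is the OT capacity \cite{NW,AC}.

Aghaee, Deppe and Boche \cite[Theorem 2]{ADB} give an outer bound on the OT capacity region of a broadcast channel with two receivers and colluding honest-but-curious parties. For independent binary erasures, their outer and inner bounds agree with those of Mishra, Dey, Prabhakaran and Diggavi \cite{MishraITW,Mishra}. The bounds meet unless both erasure probabilities $p_1,p_2$ exceed $1/2$. To our knowledge, neither bound has been improved in that regime since 2014.

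We improve both. All our results concern independent erasures of $L$-bit packets and honest-but-curious parties.
\begin{itemize}
\item For any number of receivers, the capacity region lies within one bit, summed over all receivers, of an explicit polymatroid (Theorem~\ref{thm:conv}(a) and Corollary~\ref{cor:gap}). The converse allows adaptive channel inputs and any number of rounds. For $p_1=p_2=2/3$, it reduces the gap in the sum rate from $L/9$ bits to at most $0.361$ bits.
\item For short packets we prove a second converse (Theorem~\ref{thm:conv}(b)). For two receivers with $p_1,p_2>1/2$ and $1/p_1+1/p_2\ge3$, it strictly improves the earlier outer bound for every $L\ge1$.
\item For two receivers, all $p_1,p_2\in(1/2,1)$ and all $L\ge1$, the earlier inner bound is not the capacity region (Theorem~\ref{thm:ach}). The gain is numerically very small. It shows that the additive term in our converse cannot be replaced by one that vanishes as $L\to\infty$.
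\end{itemize}

Section~\ref{sec:mot} explains the ideas, and Section~\ref{sec:pre} collects the tools. Earlier bounds are reviewed in Section~\ref{sec:rel}. Section~\ref{sec:sys} defines the model, Section~\ref{sec:main} contains the results and protocols, and Section~\ref{sec:con} concludes. The longer proofs are in the appendices.

\section{Motivation}\label{sec:mot}
In the usual erasure protocol, a receiver names two sets of time slots: one that he received, and a decoy set that he missed. The sender encrypts one string with each set. Under collusion, a decoy slot is useful only if every receiver missed it. If two receivers choose the same decoy slot, they have to share its entropy. They would therefore like their decoy sets to be disjoint. The known protocol chooses them independently, whereas the known converse allows for perfect coordination. This accounts for the whole gap.

Our converse rests on the fact that public discussion cannot provide this coordination. An arbitrary protocol has no explicit decoy sets, so we create them. We give each receiver a second view that fits everything the sender saw but has the opposite choice bit. From the sender's point of view the receivers stay independent, and each message changes her belief about at most one of them. Convexity then shows that many slots are erased in all the real and all the alternative views. These slots are essentially wasted.

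They are not entirely wasted, because an erasure pattern can come to carry information about the transmitted values. This information is less than one bit per slot, however long the packets are. Our second protocol shows that some of it can be turned into OT.

\section{Preliminaries}\label{sec:pre}
\subsection*{1. Notation}
Logarithms are binary, $h$ is the binary entropy function, and $\|P-Q\|$ is the total variation distance. We write $[n]=\{1,\dots,n\}$, $a^+=\max\{a,0\}$, and $\ov z=1-z$ for a bit $z$. The restriction of a sequence $\X$ to an index set $G$ is $\X|_G$. For $\cS\subseteq[K]$ we put $V_\cS=(V_i)_{i\in\cS}$, and for a rate vector we put $R(\cS)=\sum_{i\in\cS}R_i$.

\subsection*{2. Standard Lemmas}
\begin{lemma}\label{lem:cont}
Let $P,Q$ be laws of a discrete pair $(F,J)$ with $F\in\{0,1\}^k$, and let $\varepsilon=\|P-Q\|$. Then $|H_P(F|J)-H_Q(F|J)|\le\varepsilon k+h(\varepsilon)$.
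\end{lemma}
\begin{proof}
Both laws are mixtures that give weight $1-\varepsilon$ to a common law $P_0$. Each conditional entropy therefore exceeds $(1-\varepsilon)H_{P_0}(F|J)$ by an amount in $[0,\varepsilon k+h(\varepsilon)]$. \qed
\end{proof}

The next lemma is the distributed leftover hash lemma \cite{Wull,NW}, combined with the bound of \cite{HR} on the smooth min-entropy of i.i.d.\ sources.

\begin{lemma}\label{lem:hash}
Take $r$ i.i.d.\ copies of finite random variables $(T_1,\dots,T_K,V)$ and fix $\eta>0$. Let $\kappa_1,\dots,\kappa_K$ be independently chosen two-universal hash functions with output lengths $k_1,\dots,k_K$. Suppose that $\sum_{i\in\cS}k_i\le r(H(T_\cS|V)-\eta)$ for all nonempty $\cS\subseteq[K]$. Then $(\kappa_i(T_i^r))_{i\in[K]}$ is within total variation distance $2^{-\Omega(r)}$ of being uniform and independent of $(V^r,\kappa_1,\dots,\kappa_K)$.
\end{lemma}

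\begin{lemma}[Edmonds \cite{Edmonds}]\label{lem:edm}
Let $f$ be a nondecreasing submodular function on the subsets of $[K]$ with $f(\emptyset)=0$, and let $R\in\mathbb R_+^K$. The maximum of $R'([K])$ over all $0\le R'\le R$ with $R'(\cS)\le f(\cS)$ for every $\cS$ equals $\min_\cS\{f(\cS)+R([K]\setminus\cS)\}$.
\end{lemma}

\section{Related Work}\label{sec:rel}
Nascimento and Winter \cite{NW} introduced OT capacity. Ahlswede and Csisz\'ar \cite{AC} showed that it equals $\min\{p,1-p\}$ for a binary erasure channel with erasure probability $p$. Rao and Prabhakaran \cite{RP} sharpened the general converse of \cite{AC} with an auxiliary random variable. Later work uses interaction and public parities \cite{SWY} or reverse reconciliation \cite{KW}, and treats the selection of several files \cite{SC}. These papers have a single receiver.

The following bounds are known for two receivers under collusion. Here $q_i=1-p_i$.
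\begin{itemize}
\item Outer bound: on the $L$-bit erasure channel, \cite[Theorem 2]{ADB} evaluates to
\begin{equation}\label{eq:old}
R_1\le Lp_2\min\{p_1,q_1\},\quad R_2\le Lp_1\min\{p_2,q_2\},\quad R_1+R_2\le Lp_1p_2 .
\end{equation}
For $L=1$ this is the outer bound of \cite[Theorem 4]{Mishra}.
\item Inner bound: the rates in \eqref{eq:old} are achievable if also
\begin{equation}\label{eq:oldin}
R_1+R_2\le L\big[p_1p_2-(2p_1-1)^+(2p_2-1)^+\big].
\end{equation}
This is stated for $L=1$ in \cite[Theorem 4]{Mishra} and \cite[Proposition 3]{ADB}. Proposition~\ref{prop:basic} below is the direct extension of that scheme to all $K$ and $L$.
\end{itemize}

Our converse borrows two ideas from other subjects. Martingales in which one coordinate moves at a time are the bi-martingales of Aumann and Hart \cite{AH}. The associated separate convexity has been used for interactive source coding \cite{MI} and for information complexity \cite{BGPW}. Adjoining a conditionally independent copy of a random variable is the device of Zhang and Yeung \cite{ZY}.

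\section{System Model}\label{sec:sys}
\subsection{Channel and Protocols}
The parties are Alice and Bob-$1$, \dots, Bob-$K$. In each slot $l\in[n]$, Alice transmits a packet $X_l\in\{0,1\}^L$. Bob-$i$ sees an erasure with probability $p_i\in(0,1)$ and otherwise sees $X_l$. Erasures are independent across slots and receivers. We write $\X$ for the input sequence, $\mathbf Y_i$ for Bob-$i$'s output sequence, and $E_i\subseteq[n]$ for his set of erased slots.

Alice holds $M=(M_{i0},M_{i1})_{i\in[K]}$ with $M_{ij}\in\{0,1\}^{k_i}$, and Bob-$i$ holds a bit $Z_i$. These inputs are independent and uniform. The parties have independent private randomness $\omega_A,\omega_1,\dots,\omega_K$.

Before, between and after the channel uses, the parties exchange discrete messages over a noiseless public channel. A \emph{move} is a channel input or a public message. The public history determines who moves next, each move is a function of what its author knows, and the protocol stops with probability one. If $\C$ is the public transcript, the final views are
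\[
U=(M,\omega_A,\X,\C),\qquad V_i=(Z_i,\omega_i,\mathbf Y_i,\C).
\]
Bob-$i$ computes an estimate $\hat M_i$ from $V_i$.

\subsection{Security Under Collusion}
\begin{definition}
A vector $R\in\mathbb R_+^K$ is achievable if there are protocols with $k_i/n\to R_i$ such that, for all $i\in[K]$ and $\cT\subseteq[K]$,
\begin{align}
\Pr[\hat M_i\ne M_{iZ_i}]&\to0,\label{eq:c1}\\
I(Z_{[K]\setminus\cT};U,V_\cT)&\to0,\label{eq:c2}\\
I\big((M_{i\ov Z_i})_{i\in\cT},(M_{i0},M_{i1},Z_i)_{i\notin\cT};V_\cT\big)&\to0.\label{eq:c3}
\end{align}
The capacity region $\COT$ is the closure of the set of achievable vectors.
\end{definition}
For $K=2$ these are the conditions for colluding parties in \cite{ADB}, called 2-privacy in \cite{Mishra}. Our converse uses only \eqref{eq:c1}, \eqref{eq:c2} with $\cT=\emptyset$, and \eqref{eq:c3} with $\cT=[K]$.

\section{Main Results}\label{sec:main}
Throughout, let
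\[
q_i=1-p_i,\qquad \delta_i=(2p_i-1)^+,\qquad d=\prod_{i=1}^Kp_i,\qquad \theta_\cS=\prod_{i\in\cS}\frac{\delta_i}{p_i},
\]
and define
\[
\mathcal P=\big\{R\in\mathbb R_+^K:\ R(\cS)\le d(1-\theta_\cS)\text{ for all }\cS\subseteq[K]\big\}.
\]

\begin{theorem}\label{thm:conv}
Consider the $L$-bit broadcast channel with $K$ receivers, independent erasures and colluding honest-but-curious parties. Let $R\in\COT$.
\begin{enumerate}
\item[(a)] For every nonempty $\cS\subseteq[K]$,
\[
R(\cS)\le Ld(1-\theta_\cS)+d\,h(\theta_\cS).
\]
\item[(b)] If all $p_i>1/2$ and $u=\delta_1\cdots\delta_K$, then $R([K])\le Ld-\psi(u)$, where
\[
\psi(u)=\max_{0\le v\le u}\Big\{u\,h\Big(\frac vu\Big)-\frac12h(v)\Big\}>0 .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:conv}.
\end{proof}

We next describe two protocols. Each gives Alice raw keys $T_{i0},T_{i1}$, of which Bob-$i$ knows $T_{iZ_i}$. To obtain OT, the parties repeat the protocol with the same choice bits, and Alice publishes each $M_{ij}$ masked by a hash of the accumulated keys $T_{ij}$. Lemma~\ref{lem:keys} in Appendix~\ref{app:basic} makes this precise.

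\begin{protocol}{Independent labels, following \cite{AC,Mishra}.}\label{prot:one}
\textit{Parameters:} $t_i=\min\{p_i,q_i\}$.
\begin{enumerate}
\item Alice transmits $m$ independent uniform packets.
\item Bob-$i$ labels the slots independently. A received slot gets the label $Z_i$ with probability $t_i/q_i$. An erased slot gets the label $\ov Z_i$ with probability $t_i/p_i$. All other slots get the label $*$.
\item The labels are published. The key $T_{ij}$ consists of the packets that Bob-$i$ labelled $j$.
\end{enumerate}
\end{protocol}

\begin{proposition}\label{prop:basic}
Protocol~\ref{prot:one} gives $L\mathcal P\subseteq\COT$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:basic}.
\end{proof}

\begin{corollary}\label{cor:gap}
In the setting of Theorem~\ref{thm:conv}, for every $R\in\COT$ there is an $R'\in L\mathcal P$ with $R'\le R$ and $\sum_i(R_i-R_i')\le d<1$. In particular, $\COT/L\to\mathcal P$ in Hausdorff distance as $L\to\infty$.
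\end{corollary}
\begin{proof}
The quantity $1-\theta_\cS$ is the probability of a union of independent events indexed by $\cS$. Hence $f(\cS)=Ld(1-\theta_\cS)$ is nondecreasing and submodular. Theorem~\ref{thm:conv}(a) gives $f(\cS)+R([K]\setminus\cS)\ge R([K])-d$ for all $\cS$. Apply Lemma~\ref{lem:edm} and Proposition~\ref{prop:basic}. \qed
\end{proof}

\begin{corollary}\label{cor:strict}
Let $K=2$ and $p_1,p_2\in(1/2,1)$. If $1/p_1+1/p_2\ge3$ or $Lq_1q_2\ge1$, then the sum capacity is strictly smaller than the largest sum rate allowed by \eqref{eq:old}.
\end{corollary}
\begin{proof}
With $u=\delta_1\delta_2$, that sum rate is
\[
L\min\{p_1p_2,\ p_2q_1+p_1q_2\}=L(d-u)+L\min\{u,q_1q_2\}.
\]
If $1/p_1+1/p_2\ge3$, it equals $Ld$, and Theorem~\ref{thm:conv}(b) applies. Otherwise it equals $L(d-u)+Lq_1q_2$, while Theorem~\ref{thm:conv}(a) gives less than $L(d-u)+1$. \qed
\end{proof}

For $p_1=p_2=2/3$, the bounds on the sum capacity, in bits per channel use, are as follows.
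\begin{center}
\begin{tabular}{r@{\qquad}c@{\qquad}c@{\qquad}c}
\hline
$L$ & inner bound \eqref{eq:oldin} & Theorem~\ref{thm:conv} & outer bound \eqref{eq:old}\\
\hline
1 & 0.3333 & 0.4364 & 0.4445\\
8 & 2.666 & 3.028 & 3.556\\
1024 & 341.33 & 341.70 & 455.12\\
\hline
\end{tabular}
\end{center}

Corollary~\ref{cor:gap} might suggest that $\COT=L\mathcal P$. The next protocol disproves this. Alice publishes noisy parities of blocks of packets. A received block that contradicts its published parity tells Bob-1 more than one that agrees with it. He sorts the blocks accordingly, and Bob-2 adapts his decoys to this sorting so that the extra information goes into Bob-1's key.

\begin{protocol}{Noisy parities, for $K=2$ and $p_1,p_2>1/2$.}\label{prot:two}
\textit{Parameter:} $\lambda_2=\min\{16q_2/7,\ 8\delta_2\}$.
\begin{enumerate}
\item Run Steps 1 and 2 of Protocol~\ref{prot:one}, and call the resulting private labels \emph{provisional}. Since $t_i=q_i$, Bob-$i$ received a slot exactly when its provisional label is $Z_i$.
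\item The receivers select blocks using their provisional labels.
\begin{enumerate}
\item Bob-2 announces a set of \emph{retained} slots. Independently, he retains a slot with probability $7\lambda_2/(16q_2)$ if its label is $0$ or $1$, and with probability $\lambda_2/(8\delta_2)$ if it is $*$.
\item Bob-1 announces $26\nu$ disjoint blocks of eight retained slots, in random order. His labels are all $0$ on $\nu$ blocks, all $1$ on $\nu$ blocks, and all $*$ on $24\nu$ blocks. He takes $\nu$ maximal and chooses the blocks uniformly at random.
\item Bob-2 publicly accepts, with probability $1/\binom7j$, each block in which he has one $*$ and $j$ zeros. He accepts no other block.
\item Bob-1 publicly withdraws uniformly chosen accepted blocks with the more frequent of his labels $0,1$, until these labels are equally frequent. The remaining accepted blocks are \emph{active}.
\item Both receivers publish their provisional labels outside the active blocks.
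\end{enumerate}
An active block is \emph{known} if Bob-1 received all of it. Otherwise he received none of it, and it is \emph{unknown}.
\item For each active block, Alice draws an independent bit $\xi$ with $\Pr[\xi=1]=1/3$. She publishes the sum modulo 2 of $\xi$ and the $8L$ bits of the block. The block is \emph{marked} if $\xi=1$.
\item Bob-1 announces a class for each active block. A known block has class I if it is marked and class II otherwise. Each unknown block independently gets class II with probability $1/25$ and class I otherwise.
\item In class I blocks, Bob-2 publishes his provisional labels. In a class II block of which he received nothing, he labels every slot $*$; such a block is \emph{idle}. In any other class II block, he publicly labels his received slots $Z_2$ and all other slots $\ov Z_2$.
\item Alice announces a uniformly chosen largest collection of disjoint unordered triples of class I blocks, each containing exactly one marked block. She publishes $\xi$ for the other class I blocks and for the idle blocks.
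\item Consider three families of \emph{items}: the triples, the marked class I blocks outside the triples, and the unmarked idle blocks. A triple is known if it contains a known block. In a family with $a$ known and $b$ unknown items, Bob-1 chooses $\min\{a,b\}$ of each kind uniformly. He publicly labels the chosen known items $Z_1$ and the chosen unknown items $\ov Z_1$.
\item The key $T_{2j}$ consists of the packets that Bob-2 publicly labelled $j$. The key $T_{1j}$ consists of the packets outside the active blocks that Bob-1 labelled $j$, and the values of the items that he labelled $j$. The value of a block is its content. The value of a triple is the identity and the content of its marked block.
\end{enumerate}
\end{protocol}

\begin{theorem}\label{thm:ach}
In the setting of Theorem~\ref{thm:conv}, let $K=2$, $p_1,p_2\in(1/2,1)$ and $L\ge1$. Then $\COT$ contains a pair with
\[
R_1+R_2\ \ge\ L(p_1p_2-\delta_1\delta_2)+10^{-5}\,q_1q_2\delta_1\delta_2 .
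\]
In particular, the inner bound \eqref{eq:oldin} is not tight anywhere in this regime.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:ach}.
\end{proof}

\begin{remark}
The non-colluding model of \cite{ADB} requires only \eqref{eq:c1}, $I(M_{i\ov Z_i};V_i)\to0$ and $I(Z_1,Z_2;U)\to0$. For independent binary erasures, its capacity region is the rectangle $R_i\le\min\{p_i,q_i\}$. Alice can simulate the other receiver, so the converse of \cite{AC} applies to each link. Conversely, both links can run the protocol of \cite{AC} on the same $\X$. The strings of one link are uniform, so its ciphertexts are independent of everything in the other link. This corrects the region stated in \cite[Theorem 3]{ADB} and the sum-rate constraint in \cite[Theorem 1]{ADB}. For example, at $p_1=p_2=1/2$ the sum capacity is $1$, not $3/4$. We use neither of those statements.
\end{remark}

\section{Conclusion}\label{sec:con}
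For independent erasures and colluding honest-but-curious parties, the OT capacity region is $L\mathcal P$ up to less than one bit in total. For two receivers with $p_1,p_2\in(1/2,1)$, the sum capacity exceeds $L(p_1p_2-\delta_1\delta_2)$ by an amount that stays between two positive constants as $L$ grows. We have not determined this amount. For the binary channel, we do not know whether \eqref{eq:old} is loose when both erasure probabilities are close to one. Correlated erasures and malicious parties are not covered by our results.

\appendix
\section*{Appendix}

\section{Proof of Theorem~\ref{thm:conv}}\label{app:conv}
It suffices to treat an achievable $R$. Fix a sequence of protocols achieving it and a nonempty set $\cS\subseteq[K]$. Let $P$ be the law of an execution, and put
\[
A=(M,\X,\C),\qquad W_i=(Z_i,\mathbf Y_i),\qquad W=W_{[K]} .
\]

\subsection{Product Structure}
Regard the sets $E_i$ as drawn in advance. The tuples $(M,\omega_A)$ and $(Z_i,\omega_i,E_i)$, $i\in[K]$, are independent. Fix a sequence $\tau$ of moves. An execution begins with $\tau$ exactly when each party makes its moves in $\tau$ in response to the earlier moves in $\tau$. This is an intersection of $K+1$ events, one for each tuple. Hence the tuples remain independent given $M$ and $\tau$. Moreover, the conditional law of Bob-$i$'s tuple changes only when Bob-$i$ moves.

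Write $y\sim x$ if $y$ agrees with $x$ in its unerased slots. Bob-$i$'s event depends on the inputs only through his outputs. Thus there are nonnegative functions $\alpha,\beta_i$ such that
\begin{equation}\label{eq:fact}
P(\mathbf m,x,c,w)=\alpha(\mathbf m,x,c)\prod_{i=1}^K\beta_i(w_i,c)\,\mathbf 1[y_i\sim x].
\end{equation}
For the same reason, $\omega_i$ is independent of $M$ given $(W_i,\C)$. By \eqref{eq:fact}, the $W_i$ are independent given $A$, with
\begin{equation}\label{eq:post}
P(w_i|\mathbf m,x,c)=\frac{\beta_i(w_i,c)\mathbf 1[y_i\sim x]}{B_i(x,c)},
\end{equation}
where $B_i(x,c)$ is the normalizing sum.

Define $\pi_{il}=P(l\in E_i|A)$, $\pi_l=(\pi_{il})_{i\in[K]}$, and
\[
g(s)=\prod_{i\in\cS}(2s_i-1)^+\prod_{i\notin\cS}s_i,\qquad s\in[0,1]^K .
\]

\begin{lemma}\label{lem:mart}
For every slot $l$, we have $\Ex_P\,g(\pi_l)\ge d\,\theta_\cS$.
\end{lemma}
\begin{proof}
Let $s_i^t$ be the conditional probability of $l\in E_i$ given $M$ and the first $t$ moves. Keep it constant after the protocol stops. The vector $s^t$ is a bounded martingale that starts at $(p_1,\dots,p_K)$ and ends at $\pi_l$. At most one coordinate can change in a move, and the past determines which one. The function $g$ is convex in each coordinate separately, so Jensen's inequality gives $\Ex g(s^{t+1})\ge\Ex g(s^t)$. By bounded convergence, $\Ex g(\pi_l)\ge g(p_1,\dots,p_K)=d\,\theta_\cS$. \qed
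\end{proof}

\subsection{Alternative Views}
For $i\in\cS$, draw a second sample $W_i'=(Z_i',\mathbf Y_i')$ from \eqref{eq:post}, independently of everything else given $A$. For $i\notin\cS$, put $W_i'=W_i$. Let $Q$ be the law of $(A,W,W')$ conditioned on the event
\[
\mathcal D=\{Z_i'\ne Z_i\text{ for all }i\in\cS\}.
\]
By \eqref{eq:c2} and Pinsker's inequality, $P(Z_i=0|A)\to1/2$ in mean for each $i$. Hence $\Pr[\mathcal D|A,W]\to2^{-|\cS|}$ in mean. So $Q$ is defined for large $n$, and
\begin{equation}\label{eq:tv}
\varepsilon_n:=\|Q_{AW}-P_{AW}\|\to0 .
\end{equation}
The law $Q$ is symmetric in $W$ and $W'$. Under $Q$, the pairs $(W_i,W_i')$ are still independent given $A$, and their conditional laws depend only on $(\X,\C)$.

Let $E_i'$ be the set of erased slots of $\mathbf Y_i'$, and put
\[
E=\bigcap_{i=1}^KE_i,\qquad G=\bigcap_{i=1}^K(E_i\cap E_i'),\qquad d_n=\frac{\Ex_Q|E|}n,\qquad u_n=\frac{\Ex_Q|G|}n .
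\]
In the rest of this appendix, entropies refer to $Q$ unless marked otherwise.

\begin{lemma}\label{lem:copy}
We have $d_n\to d$, $\liminf u_n\ge d\,\theta_\cS$, and
\begin{equation}\label{eq:rate}
\sum_{i\in\cS}k_i\le I(\X;W'|W,\C)+o(n).
\end{equation}
\end{lemma}
\begin{proof}
The first claim follows from \eqref{eq:tv}.

For the second, let $\tilde\pi_{il}=Q(l\in E_i|A)=Q(l\in E_i'|A)$. For $i\in\cS$, the union bound gives $Q(l\in E_i\cap E_i'|A)\ge(2\tilde\pi_{il}-1)^+$. By conditional independence of the pairs, $Q(l\in G|A)\ge g(\tilde\pi_l)$. By \eqref{eq:tv}, $\Ex_Q|\tilde\pi_{il}-\pi_{il}|\le2\varepsilon_n$. The function $g$ takes values in $[0,1]$ and is 2-Lipschitz in each coordinate. Lemma~\ref{lem:mart} therefore gives
\[
Q(l\in G)\ge\Ex_P\,g(\pi_l)-(4K+1)\varepsilon_n\ge d\,\theta_\cS-(4K+1)\varepsilon_n .
\]

For the third, let $M^*=(M_{i\ov Z_i})_{i\in\cS}$ and $k=\sum_{i\in\cS}k_i$. Condition \eqref{eq:c3} gives $H_P(M^*|W,\C)\ge k-o(1)$. Condition \eqref{eq:c1}, Fano's inequality and the conditional independence of $\omega_i$ give $H_P(M_{iZ_i}|W_i,\C)=o(n)$. By Lemma~\ref{lem:cont} and \eqref{eq:tv}, both estimates hold under $Q$ up to $o(n)$. Under $Q$ we have $M^*=(M_{iZ_i'})_{i\in\cS}$, so symmetry gives $H(M^*|W',\C)=o(n)$. Hence
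\[
k-o(n)\le I(M^*;W'|W,\C)\overset{(a)}\le I(M,\X;W'|W,\C)\overset{(b)}=I(\X;W'|W,\C).
\]
Here $(a)$ holds because $M^*$ is a function of $(M,W)$, and $(b)$ holds because $(W,W')$ is independent of $M$ given $(\X,\C)$. \qed
\end{proof}

Pass to a subsequence along which $u_n\to d\,\theta$. Then $\theta_\cS\le\theta\le1$.

\subsection{Proof of Part (a)}
By \eqref{eq:fact} and \eqref{eq:post}, as a function of $x$,
\[
Q(x|c,w,w')\ \propto\ \frac{\sum_{\mathbf m}\alpha(\mathbf m,x,c)}{\prod_{i\in\cS}B_i(x,c)}\ \prod_{i=1}^K\mathbf 1[y_i\sim x]\,\mathbf 1[y_i'\sim x].
\]
The indicators prescribe $x$ on $G^c=[n]\setminus G$ and impose no other condition. So this law depends on $(w,w')$ only through $G$ and the packets in $G^c$. Consequently
\[
H(\X|W,W',\C)=H(\X\,|\,G,\X|_{G^c},\C)\ge H(\X\,|\,G,\X|_{G^c},W,\C).
\]
It follows that
\begin{align*}
I(\X;W'|W,\C)&\le H(G,\X|_{G^c}\,|\,W,\C)\\
&\overset{(a)}\le H(G|E)+L\,\Ex_Q|E\setminus G|\\
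&\overset{(b)}\le\sum_{l=1}^nQ(l\in E)\,h\big(Q(l\in G\,|\,l\in E)\big)+Ln(d_n-u_n)\\
&\overset{(c)}\le nd_n\,h(u_n/d_n)+Ln(d_n-u_n).
\end{align*}
Step $(a)$ holds because $W$ determines $E$ and the packets outside $E$. Step $(b)$ uses subadditivity and $G\subseteq E$, and $(c)$ uses concavity of $h$. We also have $I(\X;W'|W,\C)\le H(\X|W)\le Lnd_n$.

Put $\varphi(s)=L(1-s)+h(s)$. With \eqref{eq:rate}, the two bounds give
\[
R(\cS)\le d\min\{\varphi(0),\varphi(\theta)\}\le d\,\varphi(\theta_\cS),
\]
since $\varphi$ is concave and $0\le\theta_\cS\le\theta$. This proves (a).

\subsection{Proof of Part (b)}
Take $\cS=[K]$, so that $u_n\to u':=d\,\theta\ge u$. Fix $\rho\in[0,1]$. Given $(A,W,W')$, let $N_l$ be independent Bernoulli$(\rho)$ bits for $l\in G$, and let $N_l=0$ for $l\notin G$. Obtain $\tilde\X$ from $\X$ by flipping the first bit of $X_l$ whenever $N_l=1$.

For any finite random variable $J$, the chain rule gives
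\begin{align}\label{eq:id}
I(W;W'|J,\C)={}&I(W;W'|\C)+H(J|W,\C)+H(J|W',\C)\notag\\
&-H(J|\C)-H(J|W,W',\C).
\end{align}
For $J=\tilde\X$ the left side is nonnegative. For $J=\X$ it is at most $K$, because $W$ and $W'$ are independent given $(\X,\C,Z_{[K]})$. Subtract the two instances of \eqref{eq:id} and use the symmetry between $W$ and $W'$. This yields
\begin{align}\label{eq:sub}
2H(\X|W,\C)-H(\X|W,W',\C)\le{}&2H(\tilde\X|W,\C)-H(\tilde\X|W,W',\C)\notag\\
&-\big[H(\tilde\X|\C)-H(\X|\C)\big]+K .
\end{align}
The left side is at least $2I(\X;W'|W,\C)$. We bound the terms on the right in turn.

Outside $E$ we have $\tilde\X=\X$, and these packets are determined by $W$. Thus $H(\tilde\X|W,\C)\le Lnd_n$. Next,
\[
H(\tilde\X|W,W',\C)\ge H(N^n|\X,W,W',\C)=nu_nh(\rho).
\]
Finally, the pairs $(\X,N^n)$ and $(\tilde\X,N^n)$ determine each other, so
\[
H(\tilde\X|\C)-H(\X|\C)=H(N^n|\X,\C)-H(N^n|\tilde\X,\C)\ge nu_nh(\rho)-nh(u_n\rho).
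\]
The last step uses $H(N^n)\le\sum_lh(\rho\,Q(l\in G))\le nh(u_n\rho)$.

Substituting into \eqref{eq:sub} and using \eqref{eq:rate}, we obtain
\[
R([K])\le Ld-u'h(\rho)+\tfrac12h(u'\rho).
\]
For $v\in[0,u]$ choose $\rho=v/u'$. Concavity of $h$ and $h(0)=0$ give $u'h(v/u')\ge u\,h(v/u)$. Hence $R([K])\le Ld-\psi(u)$. As $v\downarrow0$, we have $u\,h(v/u)-\frac12h(v)=\frac v2\log\frac1v+O(v)$, so $\psi(u)>0$. \qed

\section{Proof of Proposition~\ref{prop:basic}}\label{app:basic}
A \emph{key protocol} uses the channel $m$ times, has finitely many outcomes, and does not involve $M$. At its end, Alice knows keys $T_{i0},T_{i1}$, and Bob-$i$ has a view $\tilde V_i$ that determines $T_{iZ_i}$. Write $Z=Z_{[K]}$. Call the protocol \emph{choice-hiding} if, for each $i$, the joint law given $Z=z$ of the views of all parties other than Bob-$i$ does not depend on $z_i$.

\begin{lemma}\label{lem:keys}
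Suppose that a choice-hiding key protocol and a vector $R\in\mathbb R_+^K$ satisfy
\[
mR(\cS)\le H\big((T_{i\ov z_i})_{i\in\cS}\,\big|\,\tilde V_{[K]},Z=z\big)\quad\text{for all $\cS$ and $z$.}
\]
Then $R\in\COT$.
\end{lemma}
\begin{proof}
Repeat the protocol $r$ times with the same $Z$. Fix $\eta\in(0,1)$ and let $k_i=\lfloor(1-\eta)rmR_i\rfloor$. Alice publishes independent two-universal hash functions $\kappa_{ij}$ with $k_i$ output bits, together with $M_{ij}\oplus\kappa_{ij}(T_{ij}^r)$. Bob-$i$ recovers $M_{iZ_i}$ without error. The whole protocol is still choice-hiding. Changing the bits $z_i$, $i\notin\cT$, one at a time shows that the quantity in \eqref{eq:c2} is zero.

Condition on $Z=z$. The ciphertexts of the chosen strings are uniform, and they are independent of the unchosen strings and the rest of the receivers' views. Thus, with $\kappa$ denoting all the hash functions,
\begin{equation}\label{eq:leak}
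I\big((M_{i\ov z_i})_i;V_{[K]}\big)=\sum_ik_i-H\big((\kappa_{i\ov z_i}(T_{i\ov z_i}^r))_i\,\big|\,\tilde V_{[K]}^r,\kappa\big)\to0 .
\end{equation}
The convergence follows from Lemma~\ref{lem:hash}, applied to the receivers with $R_i>0$, and Lemma~\ref{lem:cont}.

For a general $\cT$, condition on $Z_\cT=z_\cT$. This bit vector is independent of the first argument in \eqref{eq:c3}. Put $F=(M_{i\ov z_i})_{i\in\cT}$ and $F_j=(M_{ij})_{i\notin\cT}$. The law of $(M,V_\cT)$ does not depend on the remaining choice bits. So the quantity in \eqref{eq:c3} is the average over $z_\cT$ of
\[
I(F_0,F_1,F;V_\cT)=I(F_0;V_\cT)+I(F_1,F;V_\cT,F_0),
\]
and we may fix the remaining bits separately in each term. In the first term set them all to $1$, so that $F_0$ is unchosen. In the second set them all to $0$, so that $(F_1,F)$ is unchosen and $V_{[K]}$ determines $F_0$. Both terms tend to zero by \eqref{eq:leak}. Finally let $\eta\to0$. \qed
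\end{proof}

In Protocol~\ref{prot:one}, Bob-$i$'s labels are i.i.d.\ on $\{0,1,*\}$ with probabilities $(t_i,t_i,1-2t_i)$, for either value of $Z_i$. They are independent of the other parties' data, so the protocol is choice-hiding.

Given the receivers' views, the packets erased at all receivers are independent and uniform. Bob-$i$ labels such a packet $\ov z_i$ with probability $t_i/p_i=1-\delta_i/p_i$, independently over $i$. The entropy in Lemma~\ref{lem:keys} is therefore $mLd(1-\theta_\cS)$. This proves the proposition. \qed

\section{Proof of Theorem~\ref{thm:ach}}\label{app:ach}
We apply Lemma~\ref{lem:keys} to Protocol~\ref{prot:two} and let $m\to\infty$. Bob-1 can compute $\xi$ for a known block, so he can perform Step 4. A known class I block is marked, so he knows the value of every known triple. Hence each Bob-$i$ knows $T_{iZ_i}$.

\subsection{The Choices Are Hidden}
The provisional labels of the two receivers are independent of each other, of $\X$ and of $Z$. Step 2 uses only these labels and fresh randomness, so it reveals nothing about either choice bit.

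\emph{Bob-2.} On retained slots his provisional labels are i.i.d.\ with probabilities $(7/16,7/16,1/8)$. For each $j\in\{0,\dots,7\}$, a block has $j$ zeros and is accepted with probability
\begin{equation}\label{eq:acc}
8\binom7j\Big(\frac7{16}\Big)^7\cdot\frac18\cdot\binom7j^{-1}=\Big(\frac7{16}\Big)^7 .
\end{equation}
Condition on the views of Alice and Bob-1 before Step 5. Bob-2's labels are independent across active blocks. Each block has one $*$, a number of zeros uniform on $\{0,\dots,7\}$, and a uniform arrangement. This law does not depend on $Z_2$, which settles class I.

For either value of $Z_2$, his received set in a block has size uniform on $\{0,\dots,7\}$ and is uniform given its size. So a class II block is idle with probability $1/8$. Otherwise its set of published zeros has size uniform on $\{1,\dots,7\}$ and is uniform given its size. This too is independent of $Z_2$. Bob-2 sends nothing after Step 5.

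\emph{Bob-1.} Condition on the views of Alice and Bob-2 after Step 2. Bob-1's labels on the active blocks are a uniform arrangement with equally many zeros and ones. For either value of $Z_1$, the known blocks therefore form a uniform subset of the same fixed size. Step 4 uses only this subset, the marks and fresh randomness. So just before Step 7, the joint law of this subset and the other parties' views does not depend on $Z_1$.

The probability of the class of a block depends only on its mark and on whether it is known. Hence, given those views, the law of the known set is invariant under permutations of blocks that preserve class and mark. Identify each triple with its marked block. Then all items of a family have the same class and mark, so the law is invariant under permutations within each family. The two sets that Bob-1 chooses in a family are disjoint and of equal size, and such a permutation exchanges them. His announcement thus has the same law for both values of $Z_1$.

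\subsection{Counting Blocks}
Let $\lambda_1=\min\{q_1,\delta_1/24\}$. All counts below follow from the law of large numbers and hold up to an error that is $o(m)$ in mean.

There are $\lambda_2m$ retained slots, so $8\nu=\lambda_1\lambda_2m$. By \eqref{eq:acc}, a block is accepted with probability $8(7/16)^7$, and Step 2(d) withdraws $o(m)$ blocks. Thus there are
\[
\mu=(7/16)^7\lambda_1\lambda_2\,m
\]
known active blocks and $25\mu$ unknown ones. They are distributed as follows.
\begin{center}
\begin{tabular}{l@{\qquad}c@{\quad}c@{\qquad}c@{\quad}c}
\hline
 & \multicolumn{2}{c}{known} & \multicolumn{2}{c}{unknown}\\
 & marked & unmarked & marked & unmarked\\
\hline
class I & $\mu/3$ & $0$ & $8\mu$ & $16\mu$\\
class II & $0$ & $2\mu/3$ & $\mu/3$ & $2\mu/3$\\
\hline
\end{tabular}
\end{center}
Alice forms $8\mu$ triples, and $\mu/3$ marked class I blocks are left over. In both families a fraction $1/25$ of the items is known. One eighth of each kind of class II block is idle. So Bob-1 gives each of the labels $0$ and $1$ to
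\begin{equation}\label{eq:counts}
\tfrac8{25}\mu\ \text{ triples},\qquad\tfrac1{75}\mu\ \text{ leftover marked blocks},\qquad\tfrac1{12}\mu\ \text{ idle blocks}.
\end{equation}

\subsection{Entropy of the Unchosen Keys}
Condition on $Z=z$, write $\tilde V=(\tilde V_1,\tilde V_2)$, and put
\[
H_2=H(T_{2\ov z_2}|\tilde V),\qquad H_1=H(T_{1\ov z_1}|T_{2\ov z_2},\tilde V).
\]
By the chain rule, any nonnegative pair with $mR_i\le H_i$ for all $z$ satisfies the hypothesis of Lemma~\ref{lem:keys}.

We first describe the conditional law given $\tilde V$. Bob-2 misses at least one packet in every active block. Any seven packets of a block, together with its published parity, are uniform and independent of its mark. The class of an unknown block is also independent of its mark. Step 6 depends only on the marks and the public history, and it treats the blocks of a triple symmetrically. Hence, given $\tilde V$:
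\begin{itemize}
\item The marks of unknown, non-idle class II blocks are Bernoulli$(1/3)$. The marked block of each unknown triple is uniform among its three blocks. All these variables are independent.
\item Given the marks as well, the packets erased at both receivers are uniform, subject to one parity constraint in each unknown active block.
\end{itemize}

We compare with Protocol~\ref{prot:one} run with the provisional labels, for which $H_2=mLp_1q_2$ and $H_1=mLq_1\delta_2$. Slots outside the active blocks contribute equally in both protocols. In Protocol~\ref{prot:one}, each of the $25\mu$ unknown active blocks contributes $\frac72L$ to $H_2$ on average. Each of the $\mu$ active blocks with Bob-1's provisional label $\ov z_1$ contributes $L$ to $H_1$, from the slot that Bob-2 labelled $*$.

\emph{The change in $H_2$.} In an unknown class I block, $T_{2\ov z_2}$ contains $\frac72$ packets on average. They are uniform and independent of the marks, because the packet labelled $*$ is unknown and enters the parity constraint. In an unknown class II block, the key also contains $\frac78\cdot4=\frac72$ packets on average. If the block is not idle, these are all its erased packets. Their parity then has entropy $h(1/3)=\log3-\frac23$ instead of $1$. There are $\frac78\mu$ such blocks, so
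\begin{equation}\label{eq:H2}
H_2=mLp_1q_2-\tfrac78\big(\tfrac53-\log3\big)\mu+o(m).
\end{equation}

\emph{The change in $H_1$.} Given $T_{2\ov z_2}$ as well, exactly one packet is missing from each unknown class I block. The marked block of an unknown triple is still uniform. Nothing new is revealed about idle blocks. The values of the items labelled $\ov z_1$ are therefore conditionally independent. Their entropies are $\log3+L-1$ for a triple, $L-1$ for a leftover marked block, and $8L-1$ for an idle block. By \eqref{eq:counts}, they contribute
\[
\Big[\tfrac8{25}(\log3+L-1)+\tfrac1{75}(L-1)+\tfrac1{12}(8L-1)\Big]\mu=\Big[L+\tfrac8{25}\log3-\tfrac5{12}\Big]\mu
\]
in place of $L\mu$. Thus
\begin{equation}\label{eq:H1}
H_1=mLq_1\delta_2+\big(\tfrac8{25}\log3-\tfrac5{12}\big)\mu+o(m).
\end{equation}

Equations \eqref{eq:H2} and \eqref{eq:H1} hold for every $z$, and $p_1q_2+q_1\delta_2=p_1p_2-\delta_1\delta_2$. Since $\COT$ is closed, it contains a pair with
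\[
R_1+R_2=L(p_1p_2-\delta_1\delta_2)+\Big(\frac{239}{200}\log3-\frac{15}8\Big)\Big(\frac7{16}\Big)^7\lambda_1\lambda_2 .
\]
We have $\frac{239}{200}\log3-\frac{15}8>0.019$ and $(7/16)^7>0.003$. Since $q_i<1/2$ and $\delta_i<1$, we also have $\lambda_1\ge q_1\delta_1/12$ and $\lambda_2\ge16q_2\delta_2/7$. The last term therefore exceeds $0.019\cdot0.003\cdot\frac4{21}\,q_1q_2\delta_1\delta_2>10^{-5}q_1q_2\delta_1\delta_2$. \qed

\end{document}
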